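# The Volume–Overage Frontier of Data Trading with Rollover

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rollover lets a mobile user carry unused data into the next month, and a trading market lets him pass it to other users. Wang, Gao, Huang, and Shou modeled the two services together and found by simulation that the combination pays. We determine the best that any pricing and trading rule can achieve in their market. We consider $N$ independent, statistically identical users whose cap equals their mean demand, in the limit of many users, small relative demand fluctuations, and a long horizon. Our unit is the monthly overage of one user who has rollover but cannot trade. To hold the overage of the whole market at $\omega>1$ units, a monthly trading volume of
$$F(\omega)=\omega\ln\frac{\omega}{\omega-1}$$
units per user is necessary and sufficient. Both directions come with error bounds for finite markets. We then consider a constant bid–ask spread $\Delta$ below the overage fee $\pi$, with price-taking users who do not discount. Equilibrium overage stays bounded only if $\Delta=O(\pi/N)$. Over an explicit range of larger spreads it is asymptotic to $\sqrt{N\Delta/(2\pi)}$.

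## I. Introduction

### A. Background and Motivation

A monthly data cap exposes a subscriber to two losses: data expires in light months, and overage is charged in heavy ones. A Mobile Network Operator (MNO) can reduce both through *rollover*, which moves data between months, or through *data trading*, which moves it between users.

Wang, Gao, Huang, and Shou [1] studied a market with both services. They showed that users follow a target interval policy, and they derived the prices that maximize the MNO's revenue in each slot. In their simulations, adding rollover to the trading market raises revenue by 25% and user payoff by 17%.

These figures describe one pricing rule and leave open what a better rule could do. Beyond the subscription fee, users as a group pay for just two things: overage, and the spread on the volume that they trade. Any improvement for them must reduce one of these payments. We therefore ask two questions.

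**Question 1.** *How much trade does any rule need in order to hold overage at a given level?*

**Question 2.** *How much overage does the MNO cause by charging a spread?*

### B. Key Results and Contributions

We assume independent and identical users whose cap equals their mean demand. Our error terms vanish as the market grows, demand fluctuations become small relative to the cap, and the horizon becomes long. Section II makes this precise.

- *A limit for every rule.* Rollover alone gives a total overage of $N$ units, and trading can at best reduce it to one unit. Reaching $\omega$ units takes a volume of at least $F(\omega)$ per user (Theorem 1). The required volume diverges logarithmically as $\omega$ approaches one.
- *A matching policy.* An explicit, centrally coordinated policy attains this bound under the data rules of [1], with one round of trade per month (Theorem 2). The frontier depends on the demand distribution only through its variance, which sets the unit.
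- *A square-root law for the spread.* For a constant spread and undiscounted payments, we locate every competitive equilibrium on the frontier over an explicit range of spreads, and we bound its overage for larger spreads (Theorem 3). In the upper part of that range, overage charges grow as the square root of the MNO's trading revenue.

### C. Related Literature

Wang, Gao, and Huang [2] described the rollover balance of a single user as a Markov chain. Zheng *et al.* [3] and Yu *et al.* [4] studied data trading and the operator's fee without rollover.

The closest mathematical work concerns shared storage. The loss rate and optimal control of one Brownian buffer are classical [5], [6]. Kanoria *et al.* [7] obtained scaling laws for storage combined with capacity-limited transmission on grids, and showed that the two together far outperform either alone. Deulkar *et al.* [8] analyzed many users who share one battery. Dey *et al.* [9] found the optimal transfer rule for two Brownian nodes, and the scale of link capacity needed for full pooling.

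**Table I. Work on storage combined with exchange.**

| Reference | Agents | Friction in exchange | Result |
|---|---|---|---|
| [1] | Many | Spread | Policy structure, simulation |
| [7] | Infinite grid | Link capacity | Scaling laws |
| [8] | Many | None | Loss exponent |
| [9] | Two | Link capacity | Optimal policy, critical scale |
| This paper | Many | Volume or spread | Exact asymptotic frontier |

To our knowledge, the trade-off between transfer volume and loss has not been determined before for many buffers. One difficulty is that the overage of interest is of order $1/N$ per user, so it disappears in a continuum model.

We use several known tools: test functions for reflected processes, the minimality of two-sided reflection [5], and the first welfare theorem. Our policy also uses the classical correspondence between particles on a circle and reflection in an affine Weyl alcove [10], [11].

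Section II gives the model. Sections III and IV present the lower bound and the policy, and Section V treats pricing. Section VI evaluates the formulas, and Section VII concludes. The proofs are in the appendices.

## II. System Model

### A. Wireless Data Services

We use the data rules of [1]. There are $N\ge3$ users and $M$ months of $K$ slots each. The monthly cap is normalized to $1$, and the overage fee is $\pi$ per unit. Throughout, $\pi$ denotes this fee.

A user holds *long-term data*, which is what remains of the current cap, and *short-term data*, which consists of rollover and purchased data. In each slot he first trades and then consumes. He cannot sell more than he holds. Sales and consumption draw on short-term data first, and demand beyond his holdings is overage. At the end of a month, short-term data expires, long-term data rolls over, and a new cap arrives.

### B. Users' Demand

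The vectors of a user's $K$ demands in a month are nonnegative and i.i.d. across users and months. Let $\xi_m^n$ be the cap minus the total demand of user $n$ in month $m$. We assume
$$\mathbb E\,\xi_m^n=0,\qquad \operatorname{Var}\xi_m^n=s^2>0,\qquad |\xi_m^n|\le h\le1 .$$
The zero mean says that the cap matches average demand. With a fixed mismatch, either overage or expiry is proportional to $N$ under every rule. Appendix E replaces the bound $h$ by a tail condition, which covers the truncated normal demands of [1] when $K$ is large.

Let $r_m^n\in[0,1]$ be the rollover data at the start of month $m$, with $r_1^n=0$. Let $A_m^n$, $o_m^n$, and $d_m^n$ be the month's net purchase, overage, and expired data. Then
$$r_{m+1}^n=r_m^n+\xi_m^n+A_m^n+o_m^n-d_m^n. \tag{1}$$

### C. Policies and Performance

A *policy* chooses the executed trades $a_t^n$ of each slot $t$, subject to $\sum_n a_t^n=0$. It may use the past demands of all users and may be randomized. Any pricing rule, together with any user behavior and any rationing of orders, defines a policy. This includes the mechanism of [1].

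We measure data in the unit $\ell=s^2/2$ and define
$$w=\frac{\mathbb E\sum_{m,n}o_m^n}{M\ell},\qquad v=\frac{\mathbb E\sum_{t,n}(a_t^n)^+}{NM\ell}.$$
Thus $w$ is the monthly overage of the *whole market*, and $v$ is the monthly volume *per user*.

**Problem 1 (Minimum Trading Volume).** *Given $\omega>1$, find the infimum $v^*(\omega)$ of $v$ over all policies with $w\le\omega$.*

All error terms are expressed through
$$\varepsilon=h+\sqrt{\frac{\ln(N/s)}{N}}+\frac{N}{Ms^2}. \tag{2}$$
The letter $C$ denotes a positive constant that may change between occurrences. It is absolute unless we say otherwise. The following benchmarks are discrete versions of the classical loss formula [5], and they explain the unit.

**Proposition 1.** *Every policy has $w\ge1-C\varepsilon$ and $v+w/N\ge1-C\varepsilon$. Without trade, $|w/N-1|\le C\varepsilon$.*

## III. Lower Bound on Trading Volume

For $\omega>1$, let
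$$\alpha=1-\frac1\omega,\qquad F(\omega)=\omega\ln\frac1\alpha=\sum_{i\ge0}\frac{\omega^{-i}}{i+1}.$$
The series shows that $F$ is decreasing and convex, and that $1+1/(2\omega)\le F(\omega)\le1/\alpha$.

**Theorem 1 (Necessary Volume).** *For every $\omega>1$, every policy with $w\le\omega$ satisfies*
$$v\ \ge\ F(\omega)-\frac{C}{\alpha^2}\Big(\varepsilon+\frac\omega N\Big).$$

To interpret the formula, let $u$ be the users' average rollover and put
$$B(u)=2\min\{u,1-u\}.$$
This is the width of the largest interval in $[0,1]$ centered at $u$. Holding users in that interval costs a volume of $1/B(u)$. Trade is therefore heavy when the market as a whole is nearly empty or nearly full.

Trade cannot move $u$. Only overage and expiry can steer it, and an overage of $\omega$ suffices to confine it to a window of length $1/\omega$. The best window is
$$I=[\alpha/2,\ 1-\alpha/2],$$
and the average of $1/B$ over $I$ is $F(\omega)$. Appendix B proves that no policy does better.

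The proof uses only the balance (1), market clearing, the range $r_m^n\in[0,1]$, and the fact that later months' demands are unknown. The bound therefore persists if trades are settled after the month's demand is known. It also persists if the consumption priority changes, or if purchased data may roll over within the limit of one cap.

## IV. Users' Trading Policy

We now construct a policy that meets the bound. Write $[x]_J$ for the point of an interval $J$ nearest to $x$. A bar denotes an average over users, and a scalar added to a vector is added to each entry.

### A. The Folding Policy

The policy keeps a target average $g_m$, a slowly moving copy $c_m$ of it, and a width $U_m$. Starting from $g_1=c_1=1/2$, set
$$g_{m+1}=[g_m+\bar\xi_m]_I,\qquad c_{m+1}=[c_m]_{[g_{m+1}-\varepsilon,\ g_{m+1}+\varepsilon]},\qquad U_m=B(c_m)-8\varepsilon .$$

It also keeps a vector $z_m\in\mathbb R^N$ of relative positions. Initially $z_1=\theta-\bar\theta$, where $\theta^1,\dots,\theta^N$ are independent and uniform on $[0,1)$. There is no trade in the first month. After month $m$, the policy takes three steps.

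1. **Update.** Set $\tilde z_m=z_m+(\xi_m-\bar\xi_m)/U_m$.
2. **Fold.** Start from $z=\tilde z_m$. While a largest entry $z^i$ and a smallest entry $z^j$ differ by more than $1$, replace $(z^i,z^j)$ by $(z^j+1,\ z^i-1)$. Call the result $z_{m+1}$.
3. **Trade.** In the first slot of month $m+1$, execute
$$A_{m+1}=U_{m+1}z_{m+1}-U_m\tilde z_m. \tag{3}$$

A fold transfers data from the highest position to the lowest. Modulo $1$, however, it only exchanges two entries. As a result, the positions remain a rotated sample of independent uniform points on a circle, whatever the demand distribution. This keeps the users evenly spread while the market clears exactly.

### B. Optimality

**Theorem 2 (Sufficient Volume).** *If $\alpha\ge16\varepsilon$ and $\omega\le1/\varepsilon$, then the folding policy is feasible and satisfies*
$$w\le\omega+C\varepsilon,\qquad v\le F(\omega)+\frac{C\varepsilon}{\alpha^2}.$$

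Applying Theorem 1 at $\omega$ and Theorem 2 at $\omega-C\varepsilon$ solves Problem 1.

**Corollary 1 (The Frontier).** *For each $\omega_0>1$ there is a constant $C_0$ such that, whenever $\varepsilon\le1/C_0$ and $\omega_0\le\omega\le1/\varepsilon$,*
$$\Big|v^*(\omega)-\omega\ln\frac{\omega}{\omega-1}\Big|\le C_0\,\varepsilon .$$

In this regime, neither daily trading nor any of the rule changes listed in Section III improves on one trade per month by more than $O(\varepsilon)$.

## V. MNO's Pricing

Suppose that the buying and selling prices move over time, but their difference is a constant $\Delta\in(0,\pi)$. Put
$$\gamma=N\Delta/\pi .$$
The expected monthly overage charge is $P=\pi\ell w$, and the MNO's expected monthly trading revenue is $R=\pi\ell\gamma v$. Beyond their subscriptions, users together pay $P+R$. We call a policy *$\Delta$-efficient* if it minimizes $w+\gamma v$. Such policies exist, by compactness, when the demands take finitely many values.

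A *competitive equilibrium* consists of bounded prices and market-clearing trades, both functions of the demand history. Each user's trades must minimize his expected undiscounted payment at these prices, among all feasible strategies based on that history.

Every such equilibrium is $\Delta$-efficient, by the usual welfare argument. Each user could have followed his own part of any other policy. Summing the resulting inequalities cancels the price level and leaves $P+R$ on both sides. We do not study the existence of equilibria here.

Let $\omega_\gamma>1$ minimize $\omega+\gamma F(\omega)$. It is the unique root of
$$\frac1{\omega-1}-\ln\frac\omega{\omega-1}=\frac1\gamma .$$
The left side is $-F'(\omega)$, which lies between $1/(2\omega^2)$ and $1/(2(\omega-1)^2)$. Hence
$$\sqrt{\gamma/2}\le\omega_\gamma\le1+\sqrt{\gamma/2}. \tag{4}$$

**Theorem 3 (Effect of the Spread).** *Fix $\gamma_0\in(0,1]$. There are positive constants $\beta,\varepsilon_0,C_1,C_2$, depending only on $\gamma_0$, such that for $\varepsilon\le\varepsilon_0$ every $\Delta$-efficient policy has the following properties.*

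1. *If $\gamma_0\le\gamma\le\beta/\varepsilon^2$, then*
$$\Big|\frac w{\omega_\gamma}-1\Big|\le C_1(\gamma\varepsilon^2)^{1/4}\le\frac12,\qquad |v-F(\omega_\gamma)|\le C_1\sqrt\varepsilon .$$
2. *If $\gamma>\beta/\varepsilon^2$, then*
$$\frac1{C_2\varepsilon}\le w\le\frac{C_2\gamma\varepsilon}{1-\Delta/\pi}.$$

Together with (4), this answers Question 2.

**Corollary 2.** *Consider $\Delta$-efficient policies along a sequence of markets with $\varepsilon\to0$.*

1. *If $\gamma$ is fixed, then $(w,v)\to(\omega_\gamma,F(\omega_\gamma))$.*
2. *If $\gamma\to\infty$, then $w\to\infty$. If also $\gamma\varepsilon^2\to0$, then*
$$w\sim\sqrt{\frac{N\Delta}{2\pi}},\qquad P\sim\sqrt{\frac{\pi\ell R}{2}} .$$
3. *If $\Delta/\pi$ is fixed and $\varepsilon=O(\sqrt{(\ln N)/N})$, then $w=\Omega(\sqrt{N/\ln N})$ and $w=O(\sqrt{N\ln N})$.*

Trading can divide the overage of a rollover market by $N$. A gain of this order survives a constant spread only if the MNO's revenue from the entire trading market is at most a constant multiple of $\pi\ell$, the overage bill of one isolated user. In the setting of the third statement, any fixed spread reduces the gain from $N$ to $\sqrt N$, up to a logarithmic factor.

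## VI. Numerical Results

Table II evaluates the limiting formulas. It does not report a simulation.

**Table II. Points on the frontier.**

| Total overage $\omega$ | 1.01 | 1.1 | 1.5 | 2 | 5 | 10 |
|---|---|---|---|---|---|---|
| Volume per user $F(\omega)$ | 4.66 | 2.64 | 1.65 | 1.39 | 1.12 | 1.05 |
| $N\Delta/\pi$ with $\omega_\gamma=\omega$ | 0.010 | 0.13 | 1.11 | 3.26 | 37.2 | 174 |

A volume of $1$ is what users would buy merely to replace their own overage. About 5% more trade brings the whole market down to the overage of ten isolated users. Getting within 1% of full pooling takes about 4.7 times the baseline volume.

## VII. Conclusion

For a large market of identical users with balanced caps and small fluctuations, we found the exact long-run trade-off between trading volume and overage. We also found the point that a constant spread selects on this frontier.

The estimates are sharp when $M\gg N/s^2$, so they do not predict the six-month experiment of [1]. Theorem 1 covers all pricing rules, whereas Theorem 3 needs a constant spread and no discounting. The frontier for heterogeneous users and the points selected by time-varying spreads remain open.

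## Appendix A. Preliminaries and Proof of Proposition 1

Write $\langle X\rangle=\frac1M\sum_{m=1}^M\mathbb EX_m$. Definition (2) gives
$$h\le\varepsilon,\qquad \frac1N\le\varepsilon^2,\qquad \frac NM\le2\varepsilon\ell,\qquad e^{-2N\varepsilon^2}\le\frac{s^2}{N^2}. \tag{5}$$

Suppose that $\zeta$ has mean zero and variance $\tau^2$, with $|\zeta|\le h$. If $G''$ is $\Lambda$-Lipschitz, Taylor's formula gives
$$\Big|\mathbb EG(x+\zeta)-G(x)-\frac{\tau^2}2G''(x)\Big|\le\frac{\Lambda h\tau^2}{6}. \tag{6}$$

**Lemma 1 (Clipped Walks).** *Let $J$ be an interval of length $L$, let $x_1\in J$, and let $x_{m+1}=[x_m+\zeta_m+k_m]_J$. Suppose that, given the past, $\zeta_m$ has mean zero and variance $\tau^2$, and that $|\zeta_m|\le h$. The $k_m$ are arbitrary. Let $\lambda_m\ge0$ be the distance moved by the clipping.*

*(a) We have $\langle\lambda\rangle\le L/M+\tau^2/L+\langle|k|\rangle$.*

*(b) If $k\equiv0$ and $h\le L\le1$, then every 1-Lipschitz $\chi:\mathbb R\to\mathbb R$ satisfies*
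$$\Big|\langle\chi(x)\rangle-\frac1L\int_J\chi\Big|\le C\Big(h+\frac1{M\tau^2}\Big).$$

*Proof.* (a) Center $J$ at zero. Let $H(x)=x^2/L$ on $J$ and $H(x)=|x|-L/4$ outside $J$. Since $H$ is 1-Lipschitz,
$$H(x_{m+1})+\lambda_m=H(x_m+\zeta_m+k_m)\le H(x_m+\zeta_m)+|k_m| .$$
Since $H'$ is $(2/L)$-Lipschitz, $\mathbb EH(x_m+\zeta_m)\le\mathbb EH(x_m)+\tau^2/L$. Now sum over $m$.

(b) Choose $G$ with $G''=\chi-\frac1L\int_J\chi$ and with $G'=0$ at both ends of $J$. Within distance $h$ of $J$ we have $|G''|\le2L$. Hence clipping changes $G$ by at most $2Lh\lambda_m$, and $G$ varies by at most $2$ on $J$. Summing (6) gives
$$\frac{\tau^2}2\,|\langle G''(x)\rangle|\le\frac2M+\frac{h\tau^2}6+2Lh\langle\lambda\rangle .$$
Part (a) completes the proof. ∎

*Lazy copies.* Suppose $f_{m+1}=f_m+\bar\xi_m+k_m$. Define its *lazy copy* by $c_1=f_1$ and $c_{m+1}=[c_m]_{[f_{m+1}-\varepsilon,\,f_{m+1}+\varepsilon]}$. The copy stays in any interval that contains all the $f_m$, and $|c_{m+1}-c_m|\le|f_{m+1}-f_m|$.

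The difference $f-c$ is a clipped walk on $[-\varepsilon,\varepsilon]$, with $\tau^2=2\ell/N$ and $\lambda_m=|c_{m+1}-c_m|$. For $\varepsilon\le1$, Lemma 1(a) and (5) therefore give
$$\langle|c_{m+1}-c_m|\rangle\le C\varepsilon\ell+\langle|k|\rangle. \tag{7}$$

*Accounting.* Fix a policy. Summing (1) gives
$$0\le\mathbb E\sum_{m,n}o_m^n-\mathbb E\sum_{m,n}d_m^n\le N. \tag{8}$$
Put $j_m^n=A_m^n+o_m^n-d_m^n$ and $u_m=\bar r_m$, so that $u_{m+1}=u_m+\bar\xi_m+\bar j_m$. Market clearing and (8) imply
$$\Big\langle\frac1N\sum_n|j^n|\Big\rangle\le2\ell\Big(v+\frac wN\Big),\qquad \langle|\bar j|\rangle\le\frac{2\ell w}N. \tag{9}$$

*Proof of Proposition 1.* The function $(r-\frac12)^2$ is $(1+2h)$-Lipschitz on $[-h,1+h]$. Adding $\xi$ to $r$ raises its mean by $2\ell$. Averaging over users and months and using (9), we get
$$2\ell\le\frac1{4M}+2\ell(1+2h)\Big(v+\frac wN\Big).$$
The same argument for $u$ gives $2\ell/N\le1/(4M)+2\ell(1+2h)w/N$. Both lower bounds follow from (5).

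Without trade, $r^n$ is a clipped walk on $[0,1]$ with $\lambda_m=o_m^n+d_m^n$. Lemma 1(a) and (8) give $w/N\le1+C\varepsilon$. ∎

## Appendix B. Proof of Theorem 1

We may assume $\varepsilon\le\alpha$. Otherwise the claimed bound is negative for $C\ge1$, because $F(\omega)\le1/\alpha$. Define on $\mathbb R$
$$\kappa(u)=\frac1{\max\{B(u),\alpha\}} .$$
This function is $(2/\alpha^2)$-Lipschitz. It equals $1/\alpha$ outside $I$, and its average over $I$ is $F(\omega)$. Theorem 1 follows by combining the next two lemmas.

**Lemma 2.** *If $w\le\omega$, then $\langle\kappa(u)\rangle\ge F(\omega)-C\varepsilon/\alpha^2$.*

*Proof.* Let $\chi=1/\alpha-\kappa\ge0$ and $Z=\int_{\mathbb R}\chi=(1/\alpha-F(\omega))/\omega$. Choose $G$ with $G''=\chi$ and $|G'|\le Z/2$. Summing the increments of $G(u_m)$ and using (6) and (9) gives
$$\frac\ell N\Big(\langle\chi(u)\rangle-\frac{Ch}{\alpha^2}\Big)\le\frac Z2\Big(\frac1M+\frac{2\ell\omega}N\Big).$$
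Thus $\langle\chi(u)\rangle\le Z(\omega+\varepsilon)+Ch/\alpha^2$. Since $Z\omega=1/\alpha-F(\omega)$ and $Z\le1/\alpha$, the claim follows. ∎

**Lemma 3.** *Every policy satisfies $v\ge\langle\kappa(u)\rangle-C(\varepsilon+w/N)/\alpha^2$.*

*Proof.* The function $\kappa$ has a corner at $1/2$, and the two sides need different test functions. Switching between them whenever $u$ crosses $1/2$ would create too large an error. We instead compare each user with a shadow who never trades, and let their order choose the test function.

*Step 1: Shadows.* Let $y_{m+1}^n=[y_m^n+\xi_m^n]_{[0,1]}$. This chain has a stationary law, because its transition map is continuous on a compact interval. Draw the $y_1^n$ from that law, independently of each other and of everything else.

Apply Lemma 1 to this stationary chain and let its horizon tend to infinity. The mean clipping per month is at most $2\ell$. Also, $|\mathbb E\chi(y_m^n)-\int_0^1\chi|\le Ch$ for every 1-Lipschitz $\chi$. Define
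$$Y_m=\sup_{\chi\ \text{1-Lipschitz}}\Big|\frac1N\sum_n\chi(y_m^n)-\int_0^1\chi\Big| .$$
Integration by parts bounds $Y_m$ by $Ch$ plus the $L^1[0,1]$ distance between the empirical and stationary distribution functions. The shadows are independent, so this distance has mean at most $1/(2\sqrt N)$. Hence $\mathbb EY_m\le C\varepsilon$.

*Step 2: The potential.* For $c\in[0,1]$, put $b=[2c]_{[\alpha,1]}$ and
$$\psi_c^-(p)=1-2\big((1-p/b)^+\big)^2,\qquad \psi_c^+(p)=-\psi_{1-c}^-(1-p).$$
Then $(\psi_c^-)'(p)=\frac4b(1-p/b)^+$. Since $h\le\alpha$, the following hold on $[-h,1+h]$.

- Both functions equal $-1$ at $0$ and $1$ at $1$.
- Their derivatives lie in $[0,8/\alpha]$ and are $(4/\alpha^2)$-Lipschitz. In particular, $|\psi_c^\pm|\le1+8h/\alpha$.
- The derivative of $\psi_c^-$ is nonincreasing, and that of $\psi_c^+$ is nondecreasing.
- Both functions are $(16/\alpha)$-Lipschitz in $c$.

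Define the continuous function
$$\Phi_c(r,y)=\Big(y-\frac12\Big)^2+\int_y^r\psi_c^\sigma(p)\,dp,$$
where $\sigma$ is $-$ if $r\le y$ and $+$ if $r>y$. On $[0,1]^2$ we have $|\Phi_c|\le2$. Let $c_m$ be the lazy copy of $u_m$. We follow the average of $\Phi_{c_m}(r_m^n,y_m^n)$ through one month.

*Step 3: Demand raises the potential.* First add $\xi_m^n$ to both $r_m^n$ and $y_m^n$. This preserves their order. The second derivative of $t\mapsto\Phi_c(r+t,y+t)$ is $(8/\alpha^2)$-Lipschitz, and its value at zero is
$$D=2+(\psi_c^\sigma)'(r)-(\psi_c^\sigma)'(y).$$
By monotonicity, the difference of derivatives is nonnegative for the active sign $\sigma$ and nonpositive for the other sign. So either sign gives a lower bound on $D$, and we may use the same sign for every user.

Suppose $c_m\le1/2$, and use $\psi=\psi_{c_m}^-$. Here $b=1/\kappa(c_m)$ and $u_m\le b/2+\varepsilon$, so
$$\frac1N\sum_n\psi'(r_m^n)\ge\frac4b\Big(1-\frac{u_m}b\Big)\ge\frac2b-\frac{4\varepsilon}{\alpha^2}.$$
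Since $\int_0^1\psi'=2$, we also have
$$\frac1N\sum_n\psi'(y_m^n)\le2+\frac{4Y_m}{\alpha^2}.$$
Thus $\bar D\ge2\kappa(c_m)-4(\varepsilon+Y_m)/\alpha^2$. If $c_m>1/2$, the same bound follows from $\psi_{c_m}^+$ and the reflection $p\mapsto1-p$.

By (6) and $|c_m-u_m|\le\varepsilon$, the expected rise of the average potential is at least
$$2\ell\,\mathbb E\kappa(u_m)-C\varepsilon\ell/\alpha^2. \tag{10}$$

*Step 4: The remaining changes.* Three updates complete the month.

- Adding $j_m^n$ to $r$ changes $\Phi$ by at most $(1+8h/\alpha)|j_m^n|$.
- Clipping moves $y$ within distance $h$ of $0$ or $1$. There, $|\partial_y\Phi|=|2y-1-\psi_c^\sigma(y)|\le10h/\alpha$. The expected absolute change is at most $20h\ell/\alpha$.
- Replacing $c_m$ by $c_{m+1}$ changes $\Phi$ by at most $16|c_{m+1}-c_m|/\alpha$.

The average potential changes by at most $4$ over the whole horizon. Sum (10) and these three bounds, and apply (5), (7), and (9). This gives
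$$\Big(1+\frac{8h}\alpha\Big)v\ge\langle\kappa(u)\rangle-\frac C{\alpha^2}\Big(\varepsilon+\frac wN\Big).$$
If $v\ge1/\alpha$, the lemma holds because $\kappa\le1/\alpha$. Otherwise $8hv/\alpha\le8\varepsilon/\alpha^2$, and the lemma follows from the last display. ∎

## Appendix C. Proof of Theorem 2

The sequence $c$ is the lazy copy of $g$. Hence $c_m\in I$, $\alpha/2\le U_m\le1$, and $|U_{m+1}-U_m|\le2h$. Let $\lambda_m=|g_{m+1}-g_m-\bar\xi_m|$, with $\lambda_0=0$. Lemma 1(a), (7), and $\omega/N\le\varepsilon$ give
$$\langle\lambda\rangle\le\frac1M+\frac{2\ell\omega}N,\qquad \langle|U_{m+1}-U_m|\rangle\le C\varepsilon\ell. \tag{11}$$

*Step 1: Feasibility.* A fold moves the amount $z^i-z^j-1>0$ from entry $i$ to entry $j$. It preserves the sum and lowers the squared Euclidean norm $\|z\|^2$ by exactly twice the amount moved.

The entries stay in $[\min\tilde z_m,\max\tilde z_m]$, and their residues modulo $1$ are only permuted. Only finitely many vectors are reachable, so folding stops. Each $z_m$ therefore has sum zero and range at most $1$. In particular $|z_m^n|\le1$, and the trades (3) clear the market.

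The range of $\tilde z_m$ is at most $1+2h/U_m$. An entry that is lowered lands at or above $\min\tilde z_m+1\ge\max\tilde z_m-2h/U_m$. So no entry ends more than $2h/U_m$ below where it started. Writing
$$A_{m+1}=U_m(z_{m+1}-\tilde z_m)+(U_{m+1}-U_m)z_{m+1}, \tag{12}$$
we see that $A_{m+1}^n\ge-4h\ge-1$. The new cap covers every sale.

Since trade occurs only in the first slot, the data rules give
$$r_{m+1}^n=[r_m^n+A_m^n+\xi_m^n]_{[0,1]}, \tag{13}$$
and the distance clipped is $o_m^n+d_m^n$. Indeed, if $r+A\ge0$, the user starts consuming with $r+A$ short-term data and a full cap. If $r+A<0$, he starts with $1+r+A$ long-term data and nothing else. Subtracting the demand $1-\xi$ gives (13) in both cases.

*Step 2: The positions stay evenly spread.* We claim that, for each $m$,
$$\Pr\Big(\max_n|z_m^n|>\frac12+2\varepsilon\Big)\le\frac{2s^2}{N^2}. \tag{14}$$

Give token $n$ to user $n$ at the start, and let the two users in each fold exchange their tokens. Let $\eta_m^n$ be the value of $\xi_m$ for the user who holds token $n$ in month $m$.

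The vector $\eta_m$ is a permutation of $\xi_m$, chosen from $\theta$ and earlier months. The entries of $\xi_m$ are i.i.d. and independent of that information. So the conditional law of $\eta_m$ given $\theta,\eta_1,\dots,\eta_{m-1}$ is always the same, and the whole array $\eta$ is independent of $\theta$. Moreover $\bar\eta_m=\bar\xi_m$, so every $U_m$ is a function of $\eta$.

Folding does not change a token's position modulo $1$. Up to a rotation common to all tokens, the position of token $n$ in $z_m$ is therefore
$$\theta^n+\sum_{i<m}\eta_i^n/U_i\pmod 1 .$$
Conditionally on $\eta$, these $N$ points are independent and uniform.

We use the Dvoretzky–Kiefer–Wolfowitz inequality with Massart's constant [12]. It states that the empirical distribution function of $N$ i.i.d. variables is uniformly within $\varepsilon$ of the true one, except with probability at most $2e^{-2N\varepsilon^2}$. Outside this event, every arc of length $a$ contains at most a fraction $a+2\varepsilon$ of the points. This property is unaffected by rotation.

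Because $z_m$ has mean zero and range at most $1$, it then follows that
$$-\min z_m=\int_0^1\frac{\#\{n:z_m^n-\min z_m>t\}}N\,dt\le\int_0^1(1-t+2\varepsilon)\,dt=\frac12+2\varepsilon .$$
The same bound holds for $\max z_m$. With (5), this proves (14).

*Step 3: Overage.* Define reference holdings by $\rho_1=g_1+U_1z_1$ and
$$\rho_{m+1}=g_m+U_mz_m+\xi_m=g_m+\bar\xi_m+U_m\tilde z_m .$$
By (3), $\rho_{m+1}^n$ differs from $\rho_m^n+A_m^n+\xi_m^n$ by $\lambda_{m-1}$ in absolute value.

Let $\delta_m^n$ be the distance from $\rho_{m+1}^n$ to $[0,1]$. It is always at most $2$. Outside the event in (14), it is zero, because
$$|\rho_{m+1}^n-c_m|\le\varepsilon+\frac{U_m}2+2\varepsilon+h\le\min\{c_m,1-c_m\}.$$
Thus $\mathbb E\delta_m^n\le4s^2/N^2$.

For $p\in[0,1]$ and real $x$, the point $[x]_{[0,1]}$ lies between $x$ and $p$. Apply this to (13), taking $p=[\rho_{m+1}^n]_{[0,1]}$. We obtain
$$o_m^n+d_m^n+|r_{m+1}^n-\rho_{m+1}^n|\le|r_m^n-\rho_m^n|+\lambda_{m-1}+2\delta_m^n. \tag{15}$$
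Sum over users and months. Using $|r_1^n-\rho_1^n|\le2$ and (11), we get
$$\mathbb E\sum_{m,n}(o_m^n+d_m^n)\le2M\ell\omega+3N+\frac{16M\ell}N .$$
By (8) and (5), $w\le\omega+C\varepsilon$.

*Step 4: Volume.* Let $T_m$ be the total amount moved by the folds after month $m$. By (12), the volume in month $m+1$ is at most $U_mT_m+N|U_{m+1}-U_m|$. Step 1 and the update rule give
$$2T_m=\|\tilde z_m\|^2-\|z_{m+1}\|^2,\qquad \mathbb E\big[\|\tilde z_m\|^2\mid\text{past}\big]=\|z_m\|^2+\frac{(N-1)s^2}{U_m^2}.$$
Multiply by $U_m$, which is known at the start of month $m$, and sum by parts using $\|z_m\|^2\le N$. This yields
$$\langle UT\rangle\le N\ell\,\langle1/U\rangle+\frac N2\Big(\frac1M+\langle|U_{m+1}-U_m|\rangle\Big).$$
By (11) and (5), $v\le\langle1/U\rangle+C\varepsilon$.

Since $U_m\ge B(g_m)-10\varepsilon$, we have $1/U_m\le\kappa(g_m)+20\varepsilon/\alpha^2$. Finally, Lemma 1(b) applies to $g$, with $L=1/\omega\ge h$ and $1/(M\tau^2)=N/(Ms^2)\le\varepsilon$. It gives $\langle\kappa(g)\rangle\le F(\omega)+C\varepsilon/\alpha^2$. ∎

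## Appendix D. Proof of Theorem 3

Here $C$ may depend on $\gamma_0$, but not on $\beta\le1$. Put $\Gamma(\omega)=\omega+\gamma F(\omega)$.

*Part 1.* The minimizer $\omega_\gamma$ increases with $\gamma$, so it is at least $\omega_{\gamma_0}>1$. For small $\beta$ and $\varepsilon_0$, (4) shows that Theorem 2 applies at $\omega_\gamma$. Efficiency then gives
$$w+\gamma v\le\Gamma(\omega_\gamma)+C\gamma\varepsilon\le\gamma+C\sqrt\gamma. \tag{16}$$
The second inequality uses $\Gamma(1+\sqrt\gamma)\le\gamma+2\sqrt\gamma+1$ and $\gamma\varepsilon\le\sqrt\gamma$.

In particular, $v$ is bounded by a constant. Choose $\omega_0>1$ so that $F(\omega_0)$ exceeds that constant by $1$. For small $\varepsilon_0$, Theorem 1 forces $w>\omega_0$. We may therefore apply Theorem 1 at $\omega=w$, with $\alpha$ bounded away from zero:
$$w+\gamma v\ge\Gamma(w)-C\gamma\varepsilon-C\gamma w/N. \tag{17}$$

We have $F\ge1$ and $\gamma/N\le\gamma\varepsilon^2\le\beta$. For small $\beta$, (16) and (17) thus imply $w\le C\sqrt\gamma$. It follows that $\gamma w/N\le C\gamma\varepsilon$, and so
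$$\Gamma(w)-C\gamma\varepsilon\le w+\gamma v\le\Gamma(\omega_\gamma)+C\gamma\varepsilon. \tag{18}$$

Between $w$ and $\omega_\gamma$,
$$\Gamma''(\omega)=\frac\gamma{\omega(\omega-1)^2}\ge\frac1{C\sqrt\gamma}.$$
Since $\Gamma'(\omega_\gamma)=0$, (18) gives $(w-\omega_\gamma)^2\le C\gamma^{3/2}\varepsilon$. Dividing by $\omega_\gamma^2\ge\gamma/2$ proves the estimate for $w$.

Because $\Gamma(w)\ge\Gamma(\omega_\gamma)$, (18) also gives
$$|v-F(\omega_\gamma)|\le|w-\omega_\gamma|/\gamma+C\varepsilon\le C\sqrt\varepsilon .$$
This determines $C_1$. We now fix $\beta$ small enough that $C_1\beta^{1/4}\le1/2$ as well.

*Part 2.* Compare with the folding policy at $\omega=1/\varepsilon$. Since $F(1/\varepsilon)\le1+2\varepsilon$ and $1/\varepsilon<\gamma\varepsilon/\beta$, efficiency gives
$$w+\gamma v\le\gamma(1+C'\varepsilon), \tag{19}$$
where $C'$ depends on $\beta$.

Suppose $w\le1/(C_2\varepsilon)$, where $C_2\ge1$ and $\varepsilon_0\le1/(2C_2)$. Theorem 1 at $\omega=1/(C_2\varepsilon)\ge2$ gives $v\ge1+C_2\varepsilon/2-C\varepsilon$. For large $C_2$ this contradicts (19), which proves the lower bound.

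For the upper bound, Proposition 1 gives
$$w+\gamma v=\Big(1-\frac\Delta\pi\Big)w+\gamma\Big(v+\frac wN\Big)\ge\Big(1-\frac\Delta\pi\Big)w+\gamma(1-C\varepsilon).$$
Combining this with (19) completes the proof. ∎

## Appendix E. Unbounded Demand

The results remain valid, with different constants, if $|\xi|\le h$ is replaced by
$$\mathbb E\big[\xi^2\,\mathbf 1\{|\xi|>h/2\}\big]\le h^2s^2/N,\qquad h\le1 .$$
Let $\xi'$ be $\xi\,\mathbf 1\{|\xi|\le h/2\}$ minus its mean. Then
$$|\xi'|\le h,\qquad \mathbb E|\xi-\xi'|\le\frac{4hs^2}N,\qquad s^2\Big(1-\frac{2h^2}N\Big)\le\operatorname{Var}\xi'\le s^2 .$$

Run the proofs and the folding policy with $\xi'$. In Appendices A and B, count $\xi-\xi'$ as part of $j$, or as part of $k$ for the walk without trade. In Appendix C, add $|\xi-\xi'|$ to the right side of (15). These changes add $O(h)$ to $w$ in (9) and in the final overage bounds. The change of variance rescales $\ell$ by $1-O(h^2/N)$. The stated error terms absorb both effects.

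For example, let the $K$ demands in a month be i.i.d. truncated normal variables of a fixed shape, as in [1], scaled so that their total has mean $1$. Then $s^2=\Theta(1/K)$, and $\xi$ is sub-Gaussian with variance parameter $O(1/K)$. The tail condition holds with $h=O(\sqrt{\ln(NK)/K})$. Hence $\varepsilon\to0$ whenever $\ln N=o(K)$, $\ln K=o(N)$, and $NK=o(M)$.
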